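\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, fullpage, enumerate, titlesec}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\titleformat*{\paragraph}{\sc}

\theoremstyle{plain}
\newtheorem{asn}{Assumption}
\crefname{asn}{Assumption}{Assumptions}
\newtheorem{lem}{Lemma}
\crefname{lem}{Lemma}{Lemmas}
\newtheorem{prop}{Proposition}
\crefname{prop}{Proposition}{Propositions}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\pV}{\psi^{\mathit{VAR}}}
\newcommand{\pP}{\psi^{\mathit{PF}}}

\allowdisplaybreaks
\begin{document}

\title{Sharp Bounds on Policy Counterfactuals \\ in Linear Economies Without Invertibility}
\author{Claude}
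\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-structural methods predict how the economy would fluctuate under a new policy rule by combining the causal effects of policy with a reduced-form VAR. They assume invertibility, so that agents know no more than the VAR does. We drop this assumption. For linear, stationary economies with known policy effects and unrestricted disturbances, we derive the sharp identified set for any counterfactual second moment. The set is described by two matrix inequalities when the model has finitely many leads and lags, and is otherwise a limit of such sets. The counterfactual autocovariances are point-identified if and only if advance notice of shocks is irrelevant for the reform, and recoverability does not change this. In purely forward-looking economies, invertibility selects the largest gain from optimal policy that is consistent with the data. Under rank conditions, forecasts that contain classical measurement error restore point identification.
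\end{abstract}

\clearpage

\section{Introduction}

How would the business cycle look if policy followed a different rule? A recent literature answers this question without specifying the shocks that drive the cycle. In a large class of linearized models, the counterfactual response to any shock is determined by its response under the prevailing rule and by the causal effects of current and announced changes in policy \citep{MW2023}. Applying this map to the Wold impulse responses of a reduced-form Vector Autoregression (VAR) gives counterfactual variances, welfare losses, and histories that respect the Lucas critique \citep{CMW2026}.

The last step, however, is justified by \emph{invertibility}: the VAR's forecast errors must also be surprises to the agents. This fails when agents receive news that the VAR omits \citep{HS1991,LWY2013}. Two other core tasks of empirical macroeconomics no longer need the assumption. External instrumental variables (IVs) identify relative impulse responses without it \citep{SW2018}, and \citet{PMW2022} derive sharp IV bounds on variance decompositions. The latter authors find that monetary shocks explain little of U.S. inflation, which leaves the systematic part of policy as the object of interest. To our knowledge, there is no corresponding account of what the data reveal about changes in systematic policy when invertibility fails.

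This paper provides that account. We consider a stationary linear economy with an unknown number of shocks and unrestricted disturbances. We take the causal effects of policy as known, so that invertibility is the only assumption removed from the existing analysis. There are three main results. First, we derive the sharp identified set for every counterfactual second moment. Second, we give a necessary and sufficient condition for the set to be a point, and we characterize the error made by assuming invertibility. Third, we show that noisy measures of agents' expectations are as informative as exact ones, under a rank condition, and can restore point identification.

The difficulty is that the unknown is an entire information structure. Agents may learn about any feature of the future, at any horizon and with any precision. For models with finitely many leads and lags, we show that the information structure affects a counterfactual moment only through one finite matrix $Z$, the variance of agents' errors in forecasting certain present values of the data. The dependence is affine. The matrix obeys two inequalities: agents forecast at least as well as the econometrician, and they do not forget. Conversely, every matrix that obeys them is generated by an economy that reproduces \emph{all} autocovariances of the data. The sharp bounds therefore solve two semidefinite programs whose size does not depend on the number of shocks or on the horizon of the news. For asymptotically time-invariant models with infinitely many leads and lags, the same programs approximate the identified set with an explicit error bound.

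Point identification is the exception. The counterfactual autocovariances are identified if and only if advance notice of a shock merely postpones the counterfactual response to it. Recoverability, which point-identifies variance decompositions in \citet{PMW2022}, never turns an interval into a point. Nor is invertibility a neutral way to choose a point. If the private sector is purely forward-looking, it selects the lowest possible loss under optimal policy. If the private sector is purely backward-looking, it selects the highest. In finite-order models the error is at most proportional to the degree of non-invertibility, and we find the best constants. In a New Keynesian example, the VAR predicts that strict inflation targeting eliminates the central bank's loss, while an observationally equivalent economy has the same reform multiply the loss by 3.8.

The most useful instruments for this problem measure expectations. Suppose a survey records agents' forecasts with classical measurement error of arbitrary size and persistence. Because a rational forecast can be compared with the realization, the signal-to-noise ratio is identified. If the shocks have linearly independent effects on the surveyed variables over the surveyed horizons, every counterfactual is point-identified, even when shocks outnumber observables.

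\paragraph{Literature.}
We build on \citet{MW2023} and \citet{CMW2026}; see also \citet{Beraja2023} and \citet{BM2023}. \citet{FP2024} caution that news shocks can leave the researcher with more shocks than observables. \citet{KM2026} and \citet{MOPMW2026} study policy choice when the effects of policy are uncertain, which is a complementary problem. Our starting point is the online appendix of \citet{PMW2022}. It bounds the forecast variance decomposition, a parameter that depends on agents' information, using two extreme economies: the Wold representation and a long delay. For counterfactuals these two extremes need not bracket the truth (\cref{sec:ex_indef}). The concept of recoverability is due to these authors and to \citet{CJ2022}.

\citet{BBM2022} study counterfactuals that hold an unknown information structure fixed, in static games. \citet{CU2023} derive predictions of dynamic models that are robust to the information structure. The inequality ``agents forecast at least as well as the econometrician'' underlies the variance bounds of \citet{LP1981}, \citet{Shiller1981}, and \citet{West1988}. No-forgetting constraints appear in rational inattention \citep{Sims2003}, and \citet{SAB2016} use a finite-horizon analogue of our two inequalities in Gaussian signaling games. Mathematically, our \cref{prop:info} is a version of tangential Nevanlinna--Pick interpolation \citep{BGR1990}, which we prove by the standard ``lurking isometry'' argument \citep{AM2002}. What is new is the reduction of the counterfactual problem to this interpolation problem, and the identification theory that follows.

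\paragraph{Outline.}
\cref{sec:framework} sets up the model. \cref{sec:identif} contains the identification results, and \cref{sec:how_to} explains how to compute the bounds. \cref{sec:illustration} solves two examples. \cref{sec:concl} concludes. Proofs are in \cref{sec:appendix}.

\section{Econometric framework}
\label{sec:framework}

We first describe the baseline and counterfactual economies, then the parameters, and finally the identification problem.

\subsection{Model}

The data are generated under a baseline policy by a structural moving average.

\begin{asn} \label{asn:svma}
The $n$-dimensional vector of observed variables satisfies
\[y_t = \Theta(L)\varepsilon_t = \sum_{\ell=0}^\infty \Theta_\ell \varepsilon_{t-\ell},\qquad \varepsilon_t \stackrel{i.i.d.}{\sim} N(0,I_{n_\varepsilon}).\]
The number of shocks $n_\varepsilon$ is finite but unknown. The coefficients are square summable, and the spectral density $s_y(\omega)=\frac{1}{2\pi}\Theta(e^{-i\omega})\Theta(e^{-i\omega})^*$ is bounded and not identically zero. Agents observe $\varepsilon_t$ at date $t$.
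\end{asn}

Gaussianity restricts attention to the information in second moments. The spectral density may be singular. We write $E_t$ for the agents' expectation given $\{\varepsilon_\tau\}_{\tau\le t}$, and $E_t^y$ for the econometrician's expectation given $\{y_\tau\}_{\tau \le t}$.

Let $\mathcal{H}$ be the Hilbert space of square summable paths $\theta=(\theta_0,\theta_1,\dots)$ with $\theta_\ell \in \mathbb{R}^n$. We identify a path with its generating function $\theta(\zeta)=\sum_\ell\theta_\ell\zeta^\ell$. The impulse response to shock $j$, which is the $j$-th column of $\Theta(L)$, is denoted $\theta^j\in\mathcal{H}$. The shift $S\theta=(0,\theta_0,\theta_1,\dots)$ gives agents one more period of notice of the same path. For a bounded matrix function $\phi$ on the unit circle with real Fourier coefficients $\phi_k$, the Toeplitz operator $T_\phi$ has $(\ell,k)$ block $\phi_{\ell-k}$. An operator is \emph{quasi-Toeplitz} with symbol $\phi$ if it equals $T_\phi$ plus a compact operator and $\phi$ is continuous. Sums, products, adjoints, and bounded inverses of such operators are again quasi-Toeplitz, with the corresponding symbols \citep{BS2006}.

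\begin{asn} \label{asn:policy}
Under the counterfactual policy, the shocks are unchanged and the outcome is $\tilde{y}_t=\tilde{\Theta}(L)\varepsilon_t$, where $\tilde\theta^j = P\theta^j$ for every $j$. The operator $P$ is known and quasi-Toeplitz with symbol $\phi$.
\end{asn}

This assumption summarizes the environment of \citet{MW2023}. The private sector's equilibrium conditions are $\mathcal{F}\theta^j=e^j$, where $e^j$ is the path of the exogenous disturbances after shock $j$. The new rule is $\mathcal{G}\tilde\theta^j=0$. If $\mathcal{F}$ and $\mathcal{G}$ are quasi-Toeplitz and the new rule delivers a unique equilibrium, in the sense that the stacked operator is invertible, then
\begin{equation} \label{eqn:P}
P = \begin{pmatrix}\mathcal{F}\\ \mathcal{G}\end{pmatrix}^{-1}\begin{pmatrix}\mathcal{F}\\ 0\end{pmatrix}.
\end{equation}
This operator depends on the private sector only through $\mathcal{M}\equiv\ker\mathcal{F}$, the space of responses to current and announced policy changes. Such responses, or the equations that they satisfy, can be estimated with IVs without assuming invertibility \citep{SW2018,BM2020}. The quasi-Toeplitz property expresses asymptotic time invariance, and it is the structure found in the sequence-space Jacobians of heterogeneous-agent models \citep{ARS2023}.

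We do not restrict the disturbances or the way in which baseline policy responds to shocks. Any $\Theta(L)$ is thus an equilibrium of an economy with the given $P$: set $e^j=\mathcal{F}\theta^j$. \cref{sec:iv} treats a known baseline rule.

Some results use the following additional structure. Call a matrix \emph{stable} if its eigenvalues lie strictly inside the unit circle.

\begin{asn} \label{asn:finite}
For every $\Theta(L)$, the counterfactual $\tilde{y}_t$ is a subvector of the stationary solution to
\[\xi_t=\Gamma\xi_{t-1}+\Pi E_tp_t,\qquad p_t\equiv\sum_{k=0}^\infty A_0^kB_0\,y_{t+k},\]
where $\Gamma,\Pi,A_0,B_0$ are known matrices, and $\Gamma$ and $A_0$ are stable.
\end{asn}

This is the usual form of the solution to a determinate rational expectations model with finitely many leads and lags and no unit roots \citep{BK1980,Sims2002}, once the disturbances are expressed in terms of $y_t$. By enlarging the system, we may assume that $p_t$ contains $y_t$, and that $\xi_t$ contains $y_t$ and any desired number of lags of $y_t$ and $\tilde y_t$.

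\subsection{Parameters of interest}

\paragraph{Counterfactual moments.}
Let $w_t$ stack $\tilde y_t$, $y_t$, and finitely many of their lags. For a symmetric matrix $W$, the parameter of interest is
\[\psi\equiv E(w_t'Ww_t).\]
Examples are counterfactual variances and autocovariances, quadratic welfare losses, and the change in such a loss. Given a realized sample of baseline data, the conditional mean of $\tilde y_t$ is linear in the cross-covariances of $\tilde y_t$ and $y_t$, so it is also of this form.

The response of $w_t$ to shock $j$ stacks paths of the form $S^\ell P\theta^j$ and $S^\ell\theta^j$. Hence
\begin{equation} \label{eqn:Q}
\psi=\psi(\Theta)=\sum_{j=1}^{n_\varepsilon}\langle\theta^j,Q\theta^j\rangle,\qquad Q=T_q+K,
\end{equation}
where $Q$ is known and self-adjoint, $q$ is continuous, and $K$ is compact.

\paragraph{Invertibility and recoverability.}
Write the Wold representation as $y_t=C(L)u_t$. The innovations $u_t$ are orthonormal, have dimension $r\le n$, and span the same history as $y_t$. We measure the \emph{degree of non-invertibility} by
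\[\delta\equiv E\|E_{t-1}u_t\|^2\in[0,r],\]
the part of the variance of the VAR's forecast errors that agents can predict. The shocks are \emph{recoverable} if all of them are spanned by the leads and lags of $y_t$. \cref{lem:param} in the appendix shows that this holds if and only if $n_\varepsilon=r$. It also shows that $\delta=r-\sum_jR_{0,j}^2$, where $R_{0,j}^2\equiv\var(E_t^y\varepsilon_{j,t})$ is the degree of invertibility of shock $j$ used by \citet{PMW2022}.

\paragraph{Two benchmarks.}
The first benchmark is the conventional answer $\pV\equiv\psi(C)$, which treats the Wold innovations as the shocks. The second is the perfect-foresight answer
\[\pP\equiv\int_0^{2\pi}\tr\{q(e^{-i\omega})s_y(\omega)\}\,d\omega,\]
which replaces $\tilde y_t$ with the two-sided filter $\phi(L)y_t$. Both are point-identified. By Parseval's identity,
\begin{equation} \label{eqn:K}
\psi(\Theta)=\pP+\sum_j\langle\theta^j,K\theta^j\rangle.
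\end{equation}
Since $S^k\theta\to0$ weakly and $K$ is compact, $\psi(L^k\Theta)\to\pP$ as $k\to\infty$.

\subsection{Identification problem}

Call an economy $\Theta(L)$, with any finite number of shocks, \emph{admissible} if it generates the observed spectral density $s_y$. The identified set is
\[\mathcal{I}\equiv\{\psi(\Theta)\colon\Theta\text{ is admissible}\}.\]
This set is an interval, because two admissible economies $\Theta$ and $\Theta^\circ$ can be combined into the admissible economy $(\sqrt{s}\,\Theta,\sqrt{1-s}\,\Theta^\circ)$ for any $s\in[0,1]$. We ask where its end points lie, and when they coincide.

\section{Identification results}
\label{sec:identif}

\cref{sec:simple} introduces the argument in a one-equation model. \cref{sec:info,sec:main} derive the identified set in general. \cref{sec:error} studies the error from assuming invertibility, and \cref{sec:iv} adds external instruments.

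\subsection{Simple model}
\label{sec:simple}

Let $y_t=(\pi_t,g_t)'$ consist of inflation and the output gap, linked by the Phillips curve
\begin{equation} \label{eqn:nkpc}
\pi_t=\beta E_t\pi_{t+1}+\kappa g_t+e_t,
\end{equation}
with known $\beta\in(0,1)$ and $\kappa>0$. Strict inflation targeting sets $\tilde\pi_t=0$, so $\tilde g_t=-e_t/\kappa$. We want to know $\var(\tilde g_t)$.

The disturbance $e_t$ is unobserved, but we do observe $\bar e_t\equiv\pi_t-\beta\pi_{t+1}-\kappa g_t$. The two differ by $\beta$ times the agents' forecast error, which is orthogonal to $e_t$. Thus
\[\kappa^2\var(\tilde g_t)=\var(\bar e_t)-\beta^2Z,\qquad Z\equiv\var(\pi_t-E_{t-1}\pi_t).\]
Agents know at least as much as the econometrician, so $0\le Z\le\bar Z\equiv\var(\pi_t-E_{t-1}^y\pi_t)$. These bounds are sharp. The Wold representation attains $\bar Z$. For $b\in[0,1)$, the economy $\Theta(L)=C(L)\frac{b-L}{1-bL}$ is admissible and has $Z=b^2\bar Z$. The shocks are recoverable in all of these economies.

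In richer models the counterfactual depends on many expectations, formed at different dates. We then need to know which of their joint second moments are possible.

\subsection{General model: agents' information}
\label{sec:info}

Given a stable $d\times d$ matrix $A$ and a $d\times n$ matrix $B$, define the \emph{present value}
\[x_t\equiv\sum_{k=0}^\infty A^kB\,y_{t+k}=By_t+Ax_{t+1},\]
and the forecast error variances of the agents and the econometrician,
\[Z\equiv\var(x_t-E_{t-1}x_t),\qquad\bar Z\equiv\var(x_t-E_{t-1}^yx_t).\]
The second is point-identified. It solves
\begin{equation} \label{eqn:Zbar}
\bar Z=A\bar ZA'+\bar N\bar N',\qquad\bar N\equiv\sum_{k=0}^\infty A^kBC_k.
\end{equation}

Two restrictions on $Z$ are immediate, with $\preceq$ denoting the semidefinite order. First, $Z\preceq\bar Z$. Second, agents forecast $x_t$ at least as well at date $t$ as at date $t-1$. Since $x_t-E_tx_t=A(x_{t+1}-E_tx_{t+1})$, this says that $AZA'\preceq Z$. The autocovariances of the data imply nothing further.

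\begin{prop} \label{prop:info}
Let \cref{asn:svma} hold. A symmetric matrix $Z$ is the agents' forecast error variance in some admissible economy with $n_\varepsilon$ shocks if and only if
\begin{equation} \label{eqn:lmi}
AZA'\preceq Z\preceq\bar Z
\end{equation}
and $n_\varepsilon\ge\max\{r,\rank(Z-AZA')\}$.
\end{prop}

The proof constructs the economy by multiplying $C(L)$ by a rational filter. No more than $\max\{r,d\}$ shocks are ever needed.

\subsection{General model: parameters of interest}
\label{sec:main}

\paragraph{The identified set.}
It remains to find the present values that matter for $\psi$. Under \cref{asn:finite}, pad $W$ with zeros so that $\psi=E(\xi_t'W\xi_t)$, let $V$ solve $V=W+\Gamma'V\Gamma$, and set
\begin{equation} \label{eqn:ABO}
A=\begin{pmatrix}A_0&0\\V\Pi A_0&\Gamma'\end{pmatrix},\quad
B=\begin{pmatrix}B_0\\V\Pi B_0\end{pmatrix},\quad
\Omega=\begin{pmatrix}A_0'\Pi'V\Pi A_0&A_0'\Pi'\Gamma'\\\Gamma\Pi A_0&0\end{pmatrix}.
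\end{equation}
Then $x_t$ stacks $p_t$ and the shadow value $\sum_{k\ge0}\Gamma'^kV\Pi p_{t+k}$ of the state.

Without \cref{asn:finite}, fix a horizon $H$ and let $K_H$ be the top left $nH\times nH$ block of $K$. We also regard $K_H$ as an operator on $\mathcal{H}$. Set
\begin{equation} \label{eqn:ABO_H}
A=\begin{pmatrix}0&0\\I_{n(H-1)}&0\end{pmatrix},\quad B=\begin{pmatrix}I_n\\0\end{pmatrix},\quad\Omega=A'K_HA-K_H,
\end{equation}
so that $x_t=(y_t',\dots,y_{t+H-1}')'$. The following is our main result.

\begin{prop} \label{prop:main}
Let \cref{asn:svma,asn:policy} hold, and consider the compact interval
\begin{equation} \label{eqn:set}
\left\{\pP-\tr(\Omega Z)\;\colon\;Z=Z',\;\;AZA'\preceq Z\preceq\bar Z\right\}.
\end{equation}
\begin{enumerate}[(i)]
\item Under \cref{asn:finite}, with $(A,B,\Omega)$ as in \eqref{eqn:ABO}, every admissible economy satisfies $\psi=\pP-\tr(\Omega Z)$, and the identified set $\mathcal{I}$ equals \eqref{eqn:set}. If the number of shocks $n_\varepsilon\ge r$ is known, the identified set is obtained by adding the constraint $\rank(Z-AZA')\le n_\varepsilon$.
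\item In general, with $(A,B,\Omega)$ as in \eqref{eqn:ABO_H}, the Hausdorff distance between $\mathcal{I}$ and \eqref{eqn:set} is at most $\|K-K_H\|\,E\|y_t\|^2$, which tends to zero as $H\to\infty$.
\end{enumerate}
\end{prop}

The conventional answer corresponds to $Z=\bar Z$, and perfect foresight to $Z=0$. The width of \eqref{eqn:set} depends on the data only through the econometrician's forecast error variance $\bar Z$. Adding observables lowers $\bar Z$ and so can only shrink the set. The \emph{joint} identified set for several moments, or several reforms, is found by stacking their present values in one vector $x_t$ and using a common $Z$.

Under \cref{asn:finite}, the choices $Z=s\bar Z$ with $s\in[0,1]$ satisfy the rank constraint with $n_\varepsilon=r$. Every value between the two benchmarks is therefore consistent with recoverability.

\paragraph{When is invertibility dispensable?}
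Let $\mathcal{H}_y$ be the closed linear span of the columns of $C(L)$ and their shifts. It contains every admissible impulse response, and it is all of $\mathcal{H}$ in the nonsingular case $r=n$.

\begin{prop} \label{prop:iff}
Let \cref{asn:svma,asn:policy} hold.
\begin{enumerate}[(i)]
\item The following are equivalent: (a) $\psi$ is point-identified; (b) $\psi$ is point-identified when the shocks are known to be recoverable; (c) $\langle S\theta,QS\theta\rangle=\langle\theta,Q\theta\rangle$ for all $\theta\in\mathcal{H}_y$.
\item The autocovariance function of $\tilde y_t$ is point-identified if and only if $PS\theta=SP\theta$ for all $\theta\in\mathcal{H}_y$.
\end{enumerate}
\end{prop}

The condition $PS=SP$ says that an extra period of notice only postpones the counterfactual response. When $r=n$, it means that $\tilde y_t$ is a fixed distributed lag of $y_t$, so that expectations play no role in mapping the baseline economy into the counterfactual one.

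\paragraph{Finitely many policy shocks.}
In applications, a new rule is often approximated by adding to each impulse response a least-squares combination of a few estimated responses to policy shocks \citep{MW2023}. The resulting $P$ is the identity plus an operator of finite rank, so $\phi=I$. If $\psi$ is the implied change in any second moment, then $\pP=0$, and zero lies in the closure of $\mathcal{I}$. Absent restrictions on agents' information, the autocovariances of $y_t$ can never bound the effect of such an approximate reform away from zero.

\subsection{The error from assuming invertibility}
\label{sec:error}

\paragraph{Direction.}
For optimal policy, the error can be signed in two polar cases. Call the private sector \emph{purely forward-looking} if $S^*\mathcal{M}\subseteq\mathcal{M}$, and \emph{purely backward-looking} if $S\mathcal{M}\subseteq\mathcal{M}$. With time-invariant equations, the first property holds if they contain no lags, as in the textbook New Keynesian model. The second holds if they contain no leads.

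\begin{prop} \label{prop:sign}
Let \cref{asn:svma,asn:policy} hold, and let $\psi=E(\tilde y_t'W\tilde y_t)$ with $W\succeq0$. Suppose the counterfactual policy is optimal, so that $P\theta$ minimizes $\sum_\ell\vartheta_\ell'W\vartheta_\ell$ over $\vartheta\in\theta+\mathcal{M}$. Then the closure of $\mathcal{I}$ is $[\pV,\pP]$ if the private sector is purely forward-looking, and $[\pP,\pV]$ if it is purely backward-looking.
\end{prop}

In a backward-looking economy, news gives the policymaker time to prepare. In a forward-looking economy there is no state to adjust, and news only lets the disturbance do harm earlier. \citet{FMS2009} make the related observation that anticipation raises volatility in forward-looking models.

\paragraph{Size.}
Under \cref{asn:finite} we have $\psi-\pV=\tr\{\Omega(\bar Z-Z)\}$. For a square summable sequence $b$ in $\mathbb{R}^r$, define $(\mathcal{T}b)_\ell\equiv\sum_{k\ge0}A^k\bar Nb_{\ell+k}$. Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $\sum_{\ell\ge0}(\mathcal{T}b)_\ell'\,\Omega\,(\mathcal{T}b)_\ell$ over $\|b\|=1$. These constants are point-identified and satisfy $|\lambda_\pm|\le\|\Omega\|\max_\omega\|(I-e^{i\omega}A)^{-1}\bar N\|^2$.

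\begin{prop} \label{prop:near}
Under \cref{asn:svma,asn:policy,asn:finite}, every admissible economy satisfies
\[\lambda_-\,\delta\le\psi-\pV\le\lambda_+\,\delta.\]
Neither constant can be improved, even among economies with arbitrarily small $\delta>0$.
\end{prop}

This quantifies the argument of \citet{CMW2026} that a VAR which forecasts well should give approximately correct counterfactuals. One can also impose an upper bound on $\delta$ exactly. Let $Z_{yy}$ be the block of $Z$ that corresponds to $y_t$, and let a superscript $+$ denote the pseudo-inverse. Since $y_t-E_{t-1}y_t=C_0(u_t-E_{t-1}u_t)$, we have
\begin{equation} \label{eqn:delta}
\delta=r-\tr(C_0^+Z_{yy}C_0^{+\prime}).
\end{equation}
A bound on $\delta$ thus adds one linear inequality to \eqref{eqn:set}, and the resulting set is sharp.

\paragraph{Counterfactual histories.}
When the counterfactual economy has no state variables, there is a best way to reconstruct its history, and its accuracy is point-identified.

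\begin{prop} \label{prop:hist}
Let \cref{asn:svma} hold. Suppose $\tilde y_{i,t}=E_ta_t$, where $a_t$ is a known linear combination of the elements of a present value $x_t$, and let $\sigma_a^2\equiv\var(a_t-E_t^ya_t)$. The predictor $\frac12(a_t+E_t^ya_t)$ of $\tilde y_{i,t}$ has mean squared error $\sigma_a^2/4$ in every admissible economy. No function of $\{y_\tau\}_{-\infty<\tau<\infty}$ has a smaller worst-case mean squared error. The worst-case mean squared error of the conventional predictor $E_t^ya_t$ is $\sigma_a^2$.
\end{prop}

\subsection{External instruments and point identification}
\label{sec:iv}

\paragraph{Instruments for shocks.}
Suppose we observe an IV $\tilde z_t=\alpha\varepsilon_{1,t}+\sigma_vv_t$ as in \citet{PMW2022}, where $v_t$ is white noise that is uncorrelated with all shocks. Normalize $\var(\tilde z_t)=1$, and let $\theta^z=\alpha\theta^1$ be the identified path $\theta^z_\ell=\cov(y_{t+\ell},\tilde z_t)$. Then the identified set is
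\[\langle\theta^z,Q\theta^z\rangle+\mathcal{I}^\perp,\]
where $\mathcal{I}^\perp$ is the identified set computed from the spectral density $s_y-\frac{1}{2\pi}\theta^z\theta^{z*}$ of the residual $y_t-\theta^z(L)\tilde z_t$. Indeed, $\Theta^\perp=(\sqrt{1-\alpha^2}\,\theta^1,\theta^2,\dots)$ is admissible for the residual, and $\psi(\Theta)=\langle\theta^z,Q\theta^z\rangle+\psi(\Theta^\perp)$. Conversely, if $\Theta^\perp$ is admissible for the residual, then $(\theta^z,\Theta^\perp)$ with $\alpha=1$ matches the joint autocovariances of $y_t$ and $\tilde z_t$.

The same formula is sharp when baseline policy follows a known backward-looking rule whose residual is one of the shocks, since that residual is a perfect IV.

\paragraph{Instruments for expectations.}
Now suppose we observe noisy forecasts, such as survey data. Enlarging $x_t$ if necessary, write the quantity being forecast as $Dx_{t+1}$ for a known matrix $D$.

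\begin{asn} \label{asn:survey}
We observe $z_t=\Lambda m_t+v_t$, where $m_t\equiv E_t(Dx_{t+1})$ and $\Lambda$ has full column rank. The noise $v_t$ is a stationary Gaussian process, independent of $\{\varepsilon_\tau\}$, with unknown autocovariances. Either $\Lambda$ is known or $\var(E_t^yDx_{t+1})$ is nonsingular.
\end{asn}

Adding $z_t$ to the VAR need not deliver invertibility, because the noise brings new shocks with it. We instead replace expectations with realizations inside covariances, in the manner of \citet{McCallum1976}.

\begin{prop} \label{prop:survey}
Let \cref{asn:svma,asn:policy,asn:survey} hold. Then the autocovariances of $(y_t',m_t')'$ are point-identified, and hence so is $\bar Z^m\equiv\var(x_t\mid\{y_\tau,m_\tau\}_{\tau<t})$. Moreover:
\begin{enumerate}[(i)]
\item The identified set for $Z$ is the same as if $m_t$ were observed without error, namely
\begin{equation} \label{eqn:lmi_m}
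AZA'\preceq Z\preceq\bar Z^m,\qquad DZD'=D\bar Z^mD'.
\end{equation}
\item If \cref{asn:finite} holds and $\Pi A_0p_{t+1}$ is a known linear function of $Dx_{t+1}$, then every moment $\psi$ of the given reform is point-identified.
\item Suppose $m_t$ contains the forecasts of some elements of $y_t$ at horizons $1,\dots,H$, and the matrix that stacks the true impulse responses of these elements at horizons $0,\dots,H-1$ has rank $n_\varepsilon$. Then every observationally equivalent economy has the form $\Theta(L)O$ for a constant matrix $O$ with $OO'=I$. Consequently every moment $\psi$ of every reform is point-identified.
\end{enumerate}
\end{prop}

Unlike for shock instruments, the amount of measurement error has no effect on the identified set. In the simple model of \cref{sec:simple}, part (ii) requires one noisy forecast of next period's inflation. In part (iii), forecasts of a single variable can suffice if $H\ge n_\varepsilon$, and the researcher need not know $n_\varepsilon$.

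\section{Practical implementation}
\label{sec:how_to}

Under \cref{asn:finite}, the bounds are computed as follows.
\begin{itemize}
\item Estimate a reduced-form VAR for $y_t$ and obtain its Wold coefficients $\hat C(L)$.
\item Solve the counterfactual model for $(\Gamma,\Pi,A_0,B_0)$ and compute the conventional answer $\pV$.
\item Form the matrices in \eqref{eqn:ABO}, and solve the Lyapunov equation \eqref{eqn:Zbar} for $\bar Z$.
\item Minimize and maximize $\pV+\tr\{\Omega(\bar Z-Z)\}$ subject to \eqref{eqn:lmi}. With forecast data, use \eqref{eqn:lmi_m} instead. For a sensitivity analysis, add a bound on \eqref{eqn:delta}.
\end{itemize}

The identified set is stable under estimation error, whichever constraints bind. Let $\hat{\mathcal{I}}$ be the identified set implied by an estimate $\hat Q$ and an estimated Wold representation $\hat C(L)$ with $r$ columns. Writing $\|C\|^2\equiv\sum_\ell\tr(C_\ell C_\ell')$, the Hausdorff distance satisfies
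\begin{equation} \label{eqn:lip}
d_H(\hat{\mathcal{I}},\mathcal{I})\le\|\hat Q-Q\|\,\|C\|^2+\|\hat Q\|\,\|\hat C-C\|\,(\|\hat C\|+\|C\|).
\end{equation}
Thus the estimated end points of $\mathcal{I}$ converge at least as fast as the slower of the two inputs. We do not develop their limiting distribution.

\section{Analytical illustrations}
\label{sec:illustration}

We return to the Phillips curve \eqref{eqn:nkpc}. Let the data satisfy
\[\pi_t=\rho\pi_{t-1}+\sigma u_t,\qquad\kappa g_t=(1-\beta\rho)\pi_t,\]
with $|\rho|<1$. Then $\bar e_t=-\beta\sigma u_{t+1}$, and so $e_t=-\beta\sigma E_tu_{t+1}$. A researcher who assumes invertibility concludes that there are no cost-push disturbances, so that policy can stabilize both variables completely. By \cref{lem:param}, we may apply \cref{prop:info} with $u_t$ as the observed series.

\subsection{The gains from reform}

The loss is $E(\tilde\pi_t^2+\chi\tilde g_t^2)$ with $\chi>0$. Under strict inflation targeting it equals $\chi\beta^2\sigma^2\delta/\kappa^2$, where $\delta$ can take any value in $[0,1]$.

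For optimal policy, let $\mu\in(0,\beta)$ solve $\kappa^2/\chi=(1-\beta\mu)(\beta-\mu)/\mu$. With $\mathcal{F}=(I-\beta S^*,\,-\kappa I)$ and $W=\operatorname{diag}(1,\chi)$,
\[\mathcal{F}W^{-1}\mathcal{F}^*=\frac{\beta}{\mu}(I-\mu S^*)(I-\mu S).\]
The smallest loss that is compatible with a disturbance path $e$ is therefore $\langle e,(\mathcal{F}W^{-1}\mathcal{F}^*)^{-1}e\rangle=\frac{\mu}{\beta}\|(I-\mu S^*)^{-1}e\|^2$. Summing over shocks and applying \cref{prop:info},
\[\psi=\beta\mu\sigma^2\var\Big(E_t\sum_{k=0}^\infty\mu^ku_{t+1+k}\Big),\qquad\mathcal{I}=\Big[0,\;\frac{\beta\mu\sigma^2}{1-\mu^2}\Big].\]

Take $\rho=\mu$, so that the baseline loss is $\beta\sigma^2/(\beta-\mu)$. Relative to the baseline, the identified sets for the counterfactual loss are
\[\text{optimal policy: }\Big[0,\;\frac{\mu(\beta-\mu)}{1-\mu^2}\Big],\qquad\text{inflation targeting: }\Big[0,\;\frac{\beta\mu}{1-\beta\mu}\Big].\]
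At $\beta=0.99$ and $\mu=0.8$ these are $[0,0.42]$ and $[0,3.81]$. The conventional analysis rates the two reforms as equally perfect. The bounds show that optimal policy cuts the loss by more than half whatever agents know. Inflation targeting instead raises the loss once agents can predict more than about 26\% of the variance of the VAR's forecast error.

\subsection{The two benchmarks need not bracket the truth}
\label{sec:ex_indef}

Under inflation targeting, the first autocovariance of the output gap is $(\beta\sigma/\kappa)^2\gamma$, where $\gamma\equiv\cov(E_tu_{t+1},E_{t-1}u_t)$. Both benchmarks give $\gamma=0$.

Let $x_t=(u_t,u_{t+1})'$, so $\bar Z=I_2$. By iterated expectations, $\gamma=-Z_{12}$. The inequalities \eqref{eqn:lmi} state that $0\le Z_{11}\le Z_{22}\le1$ and
\[\gamma^2\le Z_{11}(Z_{22}-Z_{11}),\qquad\gamma^2\le(1-Z_{11})(1-Z_{22}).\]
Averaging these with weights $1-Z_{11}$ and $Z_{11}$ gives $\gamma^2\le Z_{11}(1-Z_{11})^2\le4/27$. Equality is feasible at $Z_{11}=1/3$ and $Z_{22}=7/9$. Hence the identified set for $\gamma$ is $[-2/\sqrt{27},\,2/\sqrt{27}]$. Agreement between the VAR and perfect-foresight calculations is therefore no evidence of robustness. The no-forgetting inequality matters as well: replacing it with $Z\succeq0$ would give the wider interval $[-1/2,1/2]$.

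\section{Conclusion}
\label{sec:concl}

We have characterized what second moments reveal about a change in the policy rule when agents may know more than the econometrician. In finite-order linear economies with known policy effects, agents' information matters through one matrix, and two inequalities describe its possible values exactly. Invertibility picks one of those values, and for optimal policy in purely forward-looking economies it picks the most favorable one. Noisy measures of expectations can replace the assumption.

The analysis holds agents' information fixed across policies and leaves the disturbances unrestricted. Under further restrictions, such as mutually uncorrelated disturbances, our bounds remain valid but need not be sharp. Deriving sharp bounds in that case is an open problem.

\clearpage
\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{Auxiliary lemmas}

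The first lemma is the familiar description of non-fundamental representations \citep{LR1994}, allowing for more shocks than observables. We write $\|\cdot\|_F$ for the Frobenius or Hilbert--Schmidt norm.

\begin{lem} \label{lem:param}
$\Theta(L)$ is admissible if and only if $\Theta(L)=C(L)U(L)$ for a one-sided $r\times n_\varepsilon$ filter with $UU^*=I_r$ almost everywhere on the unit circle. In that case $u_t=U(L)\varepsilon_t$, the shocks are recoverable if and only if $n_\varepsilon=r$, and $\delta=\sum_{k\ge1}\|U_k\|_F^2=r-\sum_jR_{0,j}^2$.
\end{lem}

\begin{proof}
The Wold coefficients depend only on $s_y$, up to a fixed normalization. In an admissible economy, $u_t$ lies in the span of $\{y_\tau\}_{\tau\le t}$ and hence of $\{\varepsilon_\tau\}_{\tau\le t}$. So $u_t=U(L)\varepsilon_t$ and $\Theta=CU$, and $UU^*=I_r$ because $u_t$ is orthonormal white noise. Conversely, for any such $U$, the pair $(C(L)U(L)\varepsilon_t,\,U(L)\varepsilon_t)$ has the same second moments as $(y_t,u_t)$. Thus $CU$ is admissible, with Wold innovation $U(L)\varepsilon_t$.

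The projection of $\varepsilon_t$ on all leads and lags of $u_t$ has spectral density $U^*U/(2\pi)$, which equals $I/(2\pi)$ if and only if $U$ is square. Finally, $E_{t-1}u_t=\sum_{k\ge1}U_k\varepsilon_{t-k}$, $E_t^y\varepsilon_t=U_0'u_t$, and $\sum_{k\ge0}\|U_k\|_F^2=r$.
\end{proof}

For a sequence $\Theta$ of vectors or matrices, define $N(\Theta)\equiv\sum_kA^kB\Theta_k$. Thus $\bar N=N(C)$.

\begin{lem} \label{lem:N}
In the economy $\Theta$, with $N=N(\Theta)$,
\[x_t-E_{t-1}x_t=\sum_{k=0}^\infty A^kN\varepsilon_{t+k}.\]
Hence $Z=\sum_kA^kNN'A'^k$ is the unique solution of $Z-AZA'=NN'$. Moreover, $N(S\theta)=AN(\theta)$, and $N(CU)=\sum_kA^k\bar NU_k$ for any square summable one-sided filter $U$.
\end{lem}

\begin{proof}
For $k\ge0$, the coefficient of $x_t$ on $\varepsilon_{t+k}$ is $\sum_{\ell\ge k}A^\ell B\Theta_{\ell-k}=A^kN$. The last two identities follow from the same change of index. All sums converge absolutely, and the solution is unique, because $A$ is stable.
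\end{proof}

Taking $\Theta=C$ gives \eqref{eqn:Zbar}.

\subsection{Proofs of main results}

\subsubsection{Proof of \texorpdfstring{\cref{prop:info}}{Proposition 1}}

\paragraph{Necessity.}
We have $Z\preceq\bar Z$ because agents condition on more information. By \cref{lem:N}, $Z-AZA'=NN'$ is positive semidefinite with rank at most $n_\varepsilon$. By \cref{lem:param}, $n_\varepsilon\ge r$.

\paragraph{Sufficiency.}
Append $n_\varepsilon-r$ zero columns to $C(L)$ and to $\bar N$. Choose a $d\times n_\varepsilon$ matrix $N$ and a $d\times d$ matrix $\Delta$ with
\[NN'=Z-AZA',\qquad\Delta\Delta'=\bar Z-Z.\]
By \eqref{eqn:Zbar}, $A\Delta\Delta'A'+\bar N\bar N'=\Delta\Delta'+NN'$. If two real matrices $X$ and $Y$ of the same shape satisfy $XX'=YY'$, then $Y=XO$ for an orthogonal matrix $O$. So there is an orthogonal $O$ of order $d+n_\varepsilon$ with
\[(\Delta,\;N)=(A\Delta,\;\bar N)\begin{pmatrix}O_{11}&O_{12}\\O_{21}&O_{22}\end{pmatrix}.\]
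Since $A$ is stable and $\|O_{11}\|\le1$, iterating the first block equation gives $\Delta=\sum_{k\ge0}A^k\bar NO_{21}O_{11}^k$. Substituting into the second,
\begin{equation} \label{eqn:interp}
N=\sum_{k=0}^\infty A^k\bar NU_k,\qquad U(\zeta)=\sum_{k=0}^\infty U_k\zeta^k\equiv O_{22}+\zeta O_{21}(I-\zeta O_{11})^{-1}O_{12}.
\end{equation}

We claim that $U$ is unitary on the unit circle. For $b\in\mathbb{C}^{n_\varepsilon}$ let $h=(I-\zeta O_{11})^{-1}O_{12}b$. Then $O$ maps the stacked vector $(\zeta h,b)$ to $(h,U(\zeta)b)$, so
\[\|U(\zeta)b\|^2=\|b\|^2-(1-|\zeta|^2)\|h\|^2.\]
This holds for all $|\zeta|<1$ and for all but finitely many $|\zeta|=1$. The rational function $U$ is therefore bounded in the open unit disc, has no poles in the closed disc, and is unitary on the circle.

It follows that $\Theta=CU$ is one-sided and admissible. By \cref{lem:N} and \eqref{eqn:interp}, $N(\Theta)=N$. Its forecast error variance is the unique solution $X$ of $X-AXA'=NN'$, which is $Z$. \qed

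\medskip\noindent
Neither this proof nor the two lemmas use the boundedness of $s_y$.

\subsubsection{Proof of \texorpdfstring{\cref{prop:main}}{Proposition 2}}

Iterating $AZA'\preceq Z$ gives $Z\succeq0$. The set of matrices satisfying \eqref{eqn:lmi} is thus compact and convex, so \eqref{eqn:set} is a compact interval.

\paragraph{Part (i).}
The matrix $A$ in \eqref{eqn:ABO} is block triangular with stable diagonal blocks, so it is stable. Fix a path $\theta\in\mathcal{H}$. The associated responses of $E_tp_t$ and $\xi_t$ are
\[p_k=\sum_{\ell\ge0}A_0^\ell B_0\theta_{k+\ell},\qquad\xi_\ell=\sum_{k=0}^\ell\Gamma^{\ell-k}\Pi p_k,\]
and $\langle\theta,Q\theta\rangle=\sum_\ell\xi_\ell'W\xi_\ell$. Replacing $\theta$ with $S\theta$ turns $(p_0,p_1,\dots)$ into $(A_0p_0,p_0,p_1,\dots)$. It therefore turns $\xi_\ell$ into $\Gamma^\ell a+\xi_{\ell-1}$, where $a\equiv\Pi A_0p_0$ and $\xi_{-1}\equiv0$. Since $V=\sum_\ell\Gamma'^\ell W\Gamma^\ell$,
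\[\langle S\theta,QS\theta\rangle-\langle\theta,Q\theta\rangle=a'Va+2a'\Gamma'\sum_{\ell\ge0}\Gamma'^\ell W\xi_\ell=a'Va+2a'\Gamma'\nu_0,\]
where $\nu_k\equiv\sum_{\ell\ge0}\Gamma'^\ell V\Pi p_{k+\ell}$. We have $p_k=A_0p_{k+1}+B_0\theta_k$ and $\nu_k=\Gamma'\nu_{k+1}+V\Pi p_k$. The bounded sequence $x_k=(p_k',\nu_k')'$ thus satisfies $x_k=Ax_{k+1}+B\theta_k$, which gives $x_0=N(\theta)$. By the definition of $\Omega$,
\[\langle S\theta,QS\theta\rangle-\langle\theta,Q\theta\rangle=N(\theta)'\,\Omega\,N(\theta).\]

Apply this identity to $S^k\theta^j$ and sum over $j$ and $k\ge0$. The left side telescopes to $\lim_k\psi(L^k\Theta)-\psi(\Theta)=\pP-\psi(\Theta)$. By \cref{lem:N}, the right side sums to $\sum_k\tr(\Omega A^kNN'A'^k)=\tr(\Omega Z)$. Hence $\psi=\pP-\tr(\Omega Z)$ in every admissible economy. \cref{prop:info} gives the exact range of $Z$, with or without a given $n_\varepsilon$.

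\paragraph{Part (ii).}
With $(A,B)$ as in \eqref{eqn:ABO_H}, $N(\theta)$ stacks $\theta_0,\dots,\theta_{H-1}$. By \cref{lem:N},
\[-\tr(\Omega Z)=\tr\{K_H(Z-AZA')\}=\sum_j\langle\theta^j,K_H\theta^j\rangle.\]
Since $\sum_j\|\theta^j\|^2=E\|y_t\|^2$, equation \eqref{eqn:K} implies that every admissible economy satisfies
\begin{equation} \label{eqn:approx}
\big|\psi(\Theta)-\pP-\tr\{K_H(Z-AZA')\}\big|\le\|K-K_H\|\,E\|y_t\|^2.
\end{equation}
The bound on the Hausdorff distance follows from \cref{prop:info}. Finally, $\|K-K_H\|\to0$ because $K$ is compact. \qed

\subsubsection{Proof of \texorpdfstring{\cref{prop:iff}}{Proposition 3}}

\paragraph{Part (i).}
Clearly (a) implies (b). Suppose (c) holds. Since $C$ is bounded on the unit circle, \cref{lem:param} shows that each admissible $\theta^j$ lies in $\mathcal{H}_y$, and so do its shifts. Then $\psi(\Theta)=\psi(L^k\Theta)\to\pP$, which gives (a).

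Now suppose (b) holds. Let $b(\zeta)$ be a polynomial with coefficients in $\mathbb{R}^r$ and $\|b(\zeta)\|\le1$ on the unit circle, and let $\theta=Cb$. Fix $H$, take $(A,B)$ from \eqref{eqn:ABO_H}, and define $Z=\sum_kA^kN(\theta)N(\theta)'A'^k$. For $a\in\mathbb{R}^d$, let $g_k=\bar N'A'^ka$. By \cref{lem:N}, $a'A^kN(\theta)=\sum_\ell b_\ell'g_{k+\ell}=(T_b^*g)_k$. Hence
\[a'Za=\|T_b^*g\|^2\le\|g\|^2=a'\bar Za.\]
Also, $Z-AZA'=N(\theta)N(\theta)'$ has rank at most $1\le r$. By \cref{prop:info}, $Z$ is attained by an economy with $r$ shocks, which is recoverable. By (b), this economy has $\psi=\pV$. Letting $H\to\infty$ in \eqref{eqn:approx} yields
\[\pV=\pP+\langle\theta,K\theta\rangle.\]
The choice $b=0$ shows that $\pV=\pP$. By scaling and continuity,
\begin{equation} \label{eqn:Kzero}
\langle\theta,Q\theta\rangle=\langle\theta,T_q\theta\rangle\quad\text{for all }\theta\in\mathcal{H}_y.
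\end{equation}
Since $S^*T_qS=T_q$, condition (c) follows.

\paragraph{Part (ii).}
If $PS=SP$ on $\mathcal{H}_y$, then (c) holds for every $W$.

Conversely, suppose the autocovariances of $\tilde y_t$ are point-identified, and fix a variable $i$. For $\theta\in\mathcal{H}_y$, let $f_\theta(\zeta)$ and $h_\theta(\zeta)$ be the $i$-th elements of $(P\theta)(\zeta)$ and $\phi(\zeta)\theta(\zeta)$, where $\zeta=e^{-i\omega}$. Applying \eqref{eqn:Kzero} to the $\ell$-th autocovariance of $\tilde y_{i,t}$ gives
\[\int_0^{2\pi}\cos(\ell\omega)\,|f_\theta|^2\,d\omega=\int_0^{2\pi}\cos(\ell\omega)\,|h_\theta|^2\,d\omega,\qquad\ell\ge0.\]
Both squared moduli are even in $\omega$, so $|f_\theta|=|h_\theta|$ almost everywhere, for every $\theta\in\mathcal{H}_y$. By polarization,
\[\re\big(f_\theta\overline{f_{S^k\theta}}\big)=\re\big(h_\theta\overline{\zeta^kh_\theta}\big).\]
As $k\to\infty$, $f_{S^k\theta}-\zeta^kh_\theta\to0$ in $L^2$. This is because $P-T_\phi$ is compact and the part of $\zeta^k\phi\theta$ with negative powers tends to zero. With $F\equiv(f_\theta-h_\theta)\overline{h_\theta}$, we obtain $\re(\bar\zeta^kF)\to0$ in $L^1$. The identity $\re(\bar\zeta^{k+1}F)=\cos(\omega)\re(\bar\zeta^kF)-\sin(\omega)\im(\bar\zeta^kF)$ implies
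\[|\sin\omega|\,|F|\le2|\re(\bar\zeta^kF)|+|\re(\bar\zeta^{k+1}F)|,\]
so $F=0$ almost everywhere. Together with $|f_\theta|=|h_\theta|$, this gives $f_\theta=h_\theta$. As $i$ was arbitrary, $P$ acts on $\mathcal{H}_y$ as multiplication by $\phi$, and so it commutes with $S$ there. \qed

\subsubsection{Proof of \texorpdfstring{\cref{prop:sign}}{Proposition 4}}

Write $\|\vartheta\|_W^2=\sum_\ell\vartheta_\ell'W\vartheta_\ell$, so that $\langle\theta,Q\theta\rangle=\min_{\eta\in\mathcal{M}}\|\theta+\eta\|_W^2$. Let $G\equiv S^*QS-Q$. In the forward-looking case, $\|S\theta+\eta\|_W\ge\|\theta+S^*\eta\|_W$ and $S^*\eta\in\mathcal{M}$, so $G\succeq0$. In the backward-looking case, $\|\theta+\eta\|_W=\|S\theta+S\eta\|_W$ and $S\eta\in\mathcal{M}$, so $G\preceq0$.

Suppose $G\succeq0$. The columns of $T_\Theta$ are the paths $S^k\theta^j$. By \cref{lem:param}, $T_\Theta=T_CT_U$ with $\|T_U\|\le1$. Telescoping as before,
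\[0\le\pP-\psi(\Theta)=\sum_{j,k}\langle S^k\theta^j,GS^k\theta^j\rangle=\|G^{1/2}T_CT_U\|_F^2\le\|G^{1/2}T_C\|_F^2=\pP-\pV.\]
So $\mathcal{I}\subseteq[\pV,\pP]$. The interval $\mathcal{I}$ contains $\pV$ and the points $\psi(L^kC)\to\pP$, so its closure is as claimed. If $G\preceq0$, apply the same argument to $-Q$. \qed

\subsubsection{Proof of \texorpdfstring{\cref{prop:near}}{Proposition 5}}

Let $\Theta=CU$, and let $b^j$ be the sequence of $j$-th columns of $U_1,U_2,\dots$, so that $\sum_j\|b^j\|^2=\delta$. By \cref{lem:N}, $x_t-E_{t-1}^yx_t=\sum_kA^k\bar Nu_{t+k}$. Applying $E_{t-1}$,
\[E_{t-1}x_t-E_{t-1}^yx_t=\sum_j\sum_{\ell\ge0}(\mathcal{T}b^j)_\ell\,\varepsilon_{j,t-1-\ell}.\]
The variance of the left side is $\bar Z-Z$. Hence
\[\psi-\pV=\tr\{\Omega(\bar Z-Z)\}=\sum_j\sum_{\ell\ge0}(\mathcal{T}b^j)_\ell'\,\Omega\,(\mathcal{T}b^j)_\ell\in[\lambda_-\delta,\;\lambda_+\delta].\]

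For sharpness, let $b$ be finitely supported with $\|b\|=1$. For small $\eta>0$, the matrix $I_r-\eta\,b(\zeta)b(\zeta)^*$ is positive definite on the unit circle. Let $U^\eta$ be its $r\times r$ Wold factor, so that $\sum_{k\ge0}\|U_k^\eta\|_F^2=r-\eta$. The Kolmogorov--Szeg\H{o} formula for the innovation variance \citep[ch. III]{Hannan1970} gives
\[\log\det(U_0^\eta U_0^{\eta\prime})=\frac{1}{2\pi}\int_0^{2\pi}\log\big(1-\eta\|b(e^{-i\omega})\|^2\big)\,d\omega=-\eta+O(\eta^2).\]
Since $\tr X\ge r+\log\det X$ for positive definite $X$, it follows that $\sum_{k\ge1}\|U_k^\eta\|_F^2=O(\eta^2)$. The filter $U=(U^\eta,\sqrt{\eta}\,\zeta b)$ satisfies $UU^*=I_r$. The corresponding economy has
\[\delta=\eta+O(\eta^2),\qquad\psi-\pV=\eta\sum_\ell(\mathcal{T}b)_\ell'\,\Omega\,(\mathcal{T}b)_\ell+O(\eta^2).\]
Let $\eta\to0$. Finitely supported sequences are dense and $\mathcal{T}$ is bounded, so $(\psi-\pV)/\delta$ comes arbitrarily close to either constant. \qed

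\subsubsection{Proof of \texorpdfstring{\cref{prop:hist}}{Proposition 6}}

The variables $X=a_t-E_ta_t$ and $Y=E_ta_t-E_t^ya_t$ are uncorrelated, and their variances sum to $\sigma_a^2$. The proposed predictor has error $(X-Y)/2$, with variance $\sigma_a^2/4$. The conventional predictor has error $-Y$, with variance at most $\sigma_a^2$.

In the economy $\Theta=C$ we have $\tilde y_{i,t}=E_t^ya_t$. By \cref{prop:info} there is also an admissible economy with $Z=0$. In it, $\tilde y_{i,t}=a_t$ and $\var(Y)=\sigma_a^2$. The Gaussian process $y_t$ has the same law in both economies, and $a_t$ and $E_t^ya_t$ are the same functions of it. Any predictor $f$ satisfies $(f-a_t)^2+(f-E_t^ya_t)^2\ge\frac12(a_t-E_t^ya_t)^2$. Its mean squared error is therefore at least $\sigma_a^2/4$ in one of the two economies. \qed

\subsubsection{Proof of \texorpdfstring{\cref{prop:survey}}{Proposition 7}}

Let $\bar m_t=E_t^y(Dx_{t+1})$, which is an identified filter of the data. By iterated expectations, $\cov(z_t,\bar m_t)=\Lambda\var(\bar m_t)$. So $\Lambda$ is identified if it is not already known. For all $\tau$ and all $k\ge0$,
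\[\cov(m_t,y_\tau)=\Lambda^+\cov(z_t,y_\tau),\qquad\cov(m_t,m_{t+k})=\cov(m_t,Dx_{t+k+1})=\Lambda^+\cov(z_t,Dx_{t+k+1}).\]
This identifies the autocovariances of $(y_t',m_t')'$, and by subtraction those of $v_t$.

\paragraph{Part (i).}
Regard $(y_t',m_t')'$ as the observed vector. It is a one-sided moving average of $\varepsilon_t$, and $x_t$ is a present value of it. The inequalities in \eqref{eqn:lmi_m} are then necessary by \cref{prop:info}. The equality is necessary because $m_{t-1}$ is the best forecast of $Dx_t$ under both information sets.

Conversely, let $Z$ satisfy \eqref{eqn:lmi_m}. \cref{prop:info} gives an economy with forecast error variance $Z$ that generates processes $(y_t^\circ,m_t^\circ)$ with the required autocovariances. Because the second moments agree, $m_t^\circ$ is the expectation of $Dx_{t+1}^\circ$ given the history of $(y_t^\circ,m_t^\circ)$. Agents in this economy have weakly more information, yet the same forecast error variance $DZD'=D\bar Z^mD'$. Their forecast therefore equals $m_t^\circ$. Setting $z_t^\circ=\Lambda m_t^\circ+v_t^\circ$, with $v_t^\circ$ an independent copy of $v_t$, satisfies \cref{asn:survey} and reproduces the law of the data.

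\paragraph{Part (ii).}
The forcing term $\Pi E_tp_t=\Pi B_0y_t+E_t(\Pi A_0p_{t+1})$ is a known linear function of $y_t$ and $m_t$. So $\xi_t$ is a known filter of a process whose autocovariances are identified.

\paragraph{Part (iii).}
Let $\eta_t$ stack the revisions $(E_t-E_{t-1})y_{i,t+h}$ for the surveyed variables $i$ and $h=0,\dots,H-1$. This is a known linear function of $(y_t,m_t,m_{t-1})$. In the true economy $\eta_t=M\varepsilon_t$, where $M$ is the matrix in the statement. Since $M$ has full column rank,
\[\var(M^+\eta_t)=I,\qquad y_t=\Theta(L)M^+\eta_t.\]
Both statements concern only second moments of $(y_t,\eta_t)$, so they also hold in any observationally equivalent economy $\Theta^\circ$. There, $\eta_t^\circ=M^\circ\varepsilon_t^\circ$ for some matrix $M^\circ$. With $O=M^+M^\circ$ we get $OO'=I$ and $\Theta^\circ(L)=\Theta(L)O$. By \eqref{eqn:Q}, $\psi(\Theta O)=\psi(\Theta)$. \qed

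\subsubsection{Proof of inequality \texorpdfstring{\eqref{eqn:lip}}{for estimated sets}}

By \cref{lem:param}, the two identified sets are traced out by $\Theta=CU$ and $\hat\Theta=\hat CU$ as $U$ ranges over one and the same family of filters. Since $UU^*=I_r$, we have $\|\Theta\|=\|C\|$, $\|\hat\Theta\|=\|\hat C\|$, and $\|\hat\Theta-\Theta\|=\|\hat C-C\|$. For each $U$,
\[\sum_j\langle\hat\theta^j,\hat Q\hat\theta^j\rangle-\sum_j\langle\theta^j,Q\theta^j\rangle=\sum_j\langle\theta^j,(\hat Q-Q)\theta^j\rangle+\sum_j\langle\hat\theta^j-\theta^j,\hat Q(\hat\theta^j+\theta^j)\rangle.\]
The Cauchy--Schwarz inequality gives \eqref{eqn:lip}. \qed

\clearpage
\end{document}
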